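\documentclass{amsart}

\usepackage{amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mathptmx}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Law of Maturity for Exchangeable Trials with Many Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
According to the \textit{law of maturity}, an outcome grows more probable while it fails to appear. For finitely exchangeable binary trials, Bonassi, Stern, Wechsler and Peixoto characterized the \textit{gambler's belief} among symmetric priors and gave a sufficient condition for the \textit{belief in maturity}. This paper treats any finite number of outcomes and arbitrary priors. The \textit{gambler's belief} is characterized without assuming symmetry. The main result is that every observation raises the probability of every other possible outcome if and only if the prior has no gaps and this happens at the last step, which is an explicit quadratic condition on the prior. We also obtain the sharp rate at which outcomes mature, with its cases of equality. With three or more outcomes, the corresponding criterion for the reverse belief is false. The results are applied to two parametric families.
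\end{abstract}

\maketitle

\section{Introduction}

According to the \textit{law of maturity}, an outcome that keeps failing to appear becomes due. Two familiar instances are:

\begin{itemize}
  \item A roulette player who regards a number as more probable after each spin on which it does not come up.
  \item A collector who expects the next packet to contain the card that she has seen least often.
\end{itemize}

Both involve more than two outcomes. This paper determines which exchangeable models for trials $X_1,\ldots,X_N$ with values in $\{1,\ldots,k\}$ support beliefs of this kind. The literature offers two formal versions of the law.

\begin{definition}[gambler's belief]
  \label{def:gambler}
  After any sample of positive probability, a less frequent outcome has a strictly larger predictive probability than a more frequent one, and equally frequent outcomes have equal predictive probabilities. The \textit{reverse gambler's belief} has ``smaller'' in place of ``larger''.
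\end{definition}

\begin{definition}[belief in maturity]
  \label{def:maturity}
  For binary trials, the probability of a success after an initial streak of failures increases with the length of the streak. The \textit{belief in reverse maturity} has ``decreases'' in place of ``increases''.
\end{definition}

The work of \citet{OP} and \citet{RW} shows that infinite exchangeability conflicts with the law in both versions. \citet{BSWP} [hereafter, BSWP] showed that finite exchangeability does not. They consider $k=2$ and compare the prior for the total number of successes with the Binomial distribution. Their Theorem 1 states that a symmetric prior yields the (reverse) gambler's belief exactly when it is \textit{tighter} (\textit{looser}) than the Binomial. Their Theorem 2 states that a prior that is \textit{2nd-order tighter} (\textit{looser}) than the Binomial yields the belief in (reverse) maturity.

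Definition \ref{def:maturity} concerns only the streak that opens the sequence. The roulette player applies the same reasoning to every number, wherever its streak begins and whichever numbers come up in its place. This leads to a stronger requirement.

\begin{definition}[persistent belief in maturity]
  \label{def:persistent}
  For every sample $\texttt{x}_s=(x_1,\ldots,x_s)$ of positive probability, $0\le s\le N-2$, and all distinct outcomes $i,j$ with positive predictive probability given $\texttt{x}_s$,
  \[ P(X_{s+2}=j\mid \texttt{x}_s,\,X_{s+1}=i) > P(X_{s+1}=j\mid \texttt{x}_s). \]
\end{definition}

Two other lines of work bear on this belief. For $k=2$, the 2nd-order condition of BSWP is strict ultra log-concavity. \citet[Theorem 2.7]{Pemantle} proved that ultra log-concavity is equivalent to several forms of conditional negative dependence for exchangeable binary variables. Up to the strictness of the inequalities, this settles the binary case of Definition \ref{def:persistent}.

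For $k\ge3$, the closest results concern the \textit{eigenvalues} of the matrix whose $(i,j)$ entry is $P(X_{s+2}=j\mid \texttt{x}_s,X_{s+1}=i)$. In the language of simplicial complexes, \citet{Oppenheim} showed that, under a connectivity assumption, bounds on these eigenvalues pass from long samples to short ones. \citet{ALO} extended this to bounds in the positive semidefinite order. The models in which every such matrix has only one positive eigenvalue correspond to the Lorentzian, or strongly log-concave, polynomials of \citet{BH} and \citet{ALOV}. Definition \ref{def:persistent} concerns instead the individual \textit{entries} of these matrices, and the Lorentzian property does not imply it (Proposition \ref{prop:cmp2}).

This paper extends both theorems of BSWP to every $k$. Theorem \ref{thm:gambler} characterizes the gambler's belief with no assumption on the prior. Theorem \ref{thm:maturity}, the main result, characterizes the persistent belief in maturity. Theorem \ref{thm:rate} gives the sharp rate of maturity and its cases of equality. Theorem \ref{thm:reverse} shows that the parallel between maturity and reverse maturity breaks down when $k\ge3$. Section \ref{model} fixes the model, Section \ref{results} states the results and Section \ref{discussion} discusses them. The proofs are collected at the end and use only elementary linear algebra.

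\section{Finitely exchangeable models with $k$ outcomes}
\label{model}

Fix $k\ge2$ and $N\ge2$. The letters $n$ and $m$ denote vectors of $k$ nonnegative integers. Write $|n|=\sum_l n_l$, let $e_1,\ldots,e_k$ be the unit vectors, and read $n\le m$ coordinatewise.

\begin{definition}[finitely exchangeable model]
  The vector $(X_1,\ldots,X_N)\in\{1,\ldots,k\}^N$ is exchangeable if its distribution does not change when the trials are reordered. Its vector of counts is $\gamma=\sum_{s=1}^N e_{X_s}$, and the distribution of $\gamma$ is called the prior. The prior has full support if $P(\gamma=m)>0$ whenever $|m|=N$.
\end{definition}

For $|n|\le N$, let $t(n)$ be the probability that the first $|n|$ trials equal one given sequence with counts $n$. Then
\begin{align}
  \label{eq:t}
  t(m)=P(\gamma=m)\Big/\binom{N}{m}\quad(|m|=N),\qquad t(n)=\sum_{l=1}^k t(n+e_l)\quad(|n|<N),
\end{align}
where $\binom{N}{m}$ is the multinomial coefficient. Conversely, any nonnegative $t$ with $t(0)=1$ that satisfies the recursion in \eqref{eq:t} defines an exchangeable model.

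Call $n$ a \textit{history}, of length $|n|$, if $t(n)>0$. After a history with $|n|<N$, the predictive probability of $j$ is $p_j(n)=t(n+e_j)/t(n)$, and the set of possible outcomes is $A(n)=\{j:p_j(n)>0\}$. Since $t$ is nonincreasing in each coordinate, $A(n+e_i)\subseteq A(n)$. For $|n|\le N-2$ and $i,j\in A(n)$, define the \textit{maturity ratio}
\begin{align}
  \label{eq:rho}
  \rho_{ij}(n)=\frac{p_j(n+e_i)}{p_j(n)}=\frac{t(n)\,t(n+e_i+e_j)}{t(n+e_i)\,t(n+e_j)}=\rho_{ji}(n).
\end{align}
The persistent belief in maturity says that all maturity ratios with $i\ne j$ exceed $1$.

\section{Results}
\label{results}

\subsection{Urn Schemes}
\label{sec:urn}

The models that serve as benchmarks have predictive probabilities
\begin{align}
  \label{eq:urn}
  p_j(n)=\frac{\theta_j-\delta n_j}{1-\delta|n|},
\end{align}
where $\theta$ is a probability vector. When $\delta=0$, the trials are independent and $\gamma$ is Multinomial. This is the \textit{indifferent belief} of BSWP. When $\delta=1/R$ with $R\ge N$ and each $R\theta_j$ an integer, the trials are draws without replacement from an urn with $R$ balls. When $\delta<0$, they are draws from a P\'olya urn. In all three cases $\rho_{ij}(n)=r_{|n|}(\delta)$ for $i\neq j$, where
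\begin{align}
  \label{eq:r}
  r_s(\delta)=\frac{1-s\delta}{1-(s+1)\delta}.
\end{align}

\subsection{(Reverse) Gambler's Belief}

\begin{definition}
  \label{def:tighter}
  The vector $\gamma$ is \textit{tighter than the Multinomial} if
  \begin{enumerate}
    \item its distribution is invariant under permutations of the $k$ outcomes, and
    \item for every history $n$ of length $N-1$ and all $i,j$ with $n_i<n_j$,
    \[ (n_i+1)\,P(\gamma=n+e_i) > (n_j+1)\,P(\gamma=n+e_j). \]
  \end{enumerate}
  It is \textit{looser than the Multinomial} if the same holds with the displayed inequality reversed.
\end{definition}

For $k=2$ and full support, these are the conditions of BSWP.

\begin{theorem}[gambler's belief]
  \label{thm:gambler}
  For every $k\ge2$ and every prior, the gambler's belief is equivalent to $\gamma$ being tighter than the Multinomial, and the reverse gambler's belief is equivalent to $\gamma$ being looser than the Multinomial.
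\end{theorem}

Thus the symmetry that BSWP assume is a consequence of either belief. It follows from the treatment of ties in Definition \ref{def:gambler} alone. Under full support, being tighter means that $t$ is strictly Schur-concave on $\{|m|=N\}$, and the sufficiency in Theorem \ref{thm:gambler} is in the spirit of the classical preservation theorems for Schur functions \citep{NPS}.

The CMP-Multinomial$(N,\theta,\nu)$ distribution \citep{MRS} is given by $P(\gamma=m)\propto\binom{N}{m}^{\nu}\prod_l\theta_l^{m_l}$, with positive weights $\theta_l$. It generalizes the CMP-Binomial family used by BSWP.

\begin{proposition}
  \label{prop:cmp1}
  A CMP-Multinomial prior with equal weights yields the gambler's belief if $\nu>1$ and the reverse gambler's belief if $\nu<1$.
\end{proposition}

\subsection{Belief in Maturity}

A maturity ratio at a short history involves long sums of prior probabilities. At a history $n$ of length $N-2$, it involves only the $k\times k$ table
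\[ T_{ij}=P(\gamma=n+e_i+e_j)\Big/\binom{N}{n+e_i+e_j}. \]
Write $T_{i+}$ for the row totals of this table and $T_{++}$ for its grand total.

\begin{definition}
  \label{def:second}
  The vector $\gamma$ \textit{has no gaps} if there is a vector $b$ of nonnegative integers such that, for $|m|=N$, $P(\gamma=m)>0$ iff $m\le b$. It is \textit{2nd-order tighter than the Multinomial} if it has no gaps and, for every history of length $N-2$,
  \begin{align}
    \label{eq:second}
    T_{ij}\,T_{++}>T_{i+}\,T_{j+}\qquad\text{for all } i\ne j \text{ with } T_{i+}T_{j+}>0.
  \end{align}
\end{definition}

A prior with full support has no gaps. Inequality \eqref{eq:second} asks that each off-diagonal cell of the table exceed its value under independence. For $k=2$ it reduces to $T_{12}^2>T_{11}T_{22}$, which is the 2nd-order condition of BSWP.

\begin{theorem}[belief in maturity]
  \label{thm:maturity}
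  For every $k\ge2$ and every prior, the persistent belief in maturity holds iff $\gamma$ is 2nd-order tighter than the Multinomial.
\end{theorem}

The requirement of no gaps cannot be omitted. If $N\ge3$ and $\gamma$ is equally likely to be $Ne_1$ or $Ne_2$, then \eqref{eq:second} is vacuous but $\rho_{12}(0)=0$.

Sufficiency does not follow from averaging over longer histories. Each observation is informative about $\gamma$, and this learning effect can work against maturity. Indeed, Theorem \ref{thm:reverse} shows that two very similar properties do not pass from long histories to short ones. The proof of Theorem \ref{thm:maturity} treats all pairs of outcomes at once, by solving a quadratic matrix equation for the maturity ratios.

As an application, consider Fisher's noncentral multivariate Hypergeometric distribution, $P(\gamma=m)\propto\prod_l\binom{b_l}{m_l}\theta_l^{m_l}$, where $|b|\ge N$. It describes a biased sample from an urn that has $b_l$ balls of type $l$, each with weight $\theta_l>0$.

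\begin{proposition}
  \label{prop:fisher}
  Fix $N$ and $\theta$. Fisher's prior yields the persistent belief in maturity for every $b$ iff the weights satisfy the triangle inequalities $\theta_l\le\theta_i+\theta_j$ for all distinct $i,j,l$.
\end{proposition}

For $k=2$, BSWP showed that every CMP-Binomial prior with $\nu>1$ is 2nd-order tighter. This does not carry over to more outcomes.

\begin{proposition}
  \label{prop:cmp2}
  Fix $k\ge3$, $\theta$ and $\nu>1$. Every table $T$ of the CMP-Multinomial$(N,\theta,\nu)$ prior has at most one positive eigenvalue. Nevertheless, the persistent belief in maturity fails for all sufficiently large $N$.
\end{proposition}

Under full support, the eigenvalue property in Proposition \ref{prop:cmp2} is the Lorentzian condition of \citet{BH}. Like the 2nd-order condition of BSWP, it is unaffected by \textit{tilting}, that is, by replacing the prior with one proportional to $P(\gamma=m)\prod_l\theta_l^{m_l}$ for positive weights $\theta_l$. For $k\ge 3$, no condition with this invariance can replace \eqref{eq:second}.

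\begin{proposition}
  \label{prop:tilt}
  If $k\ge3$, every prior with full support has a tilt under which the persistent belief in maturity fails.
\end{proposition}

\subsection{Rate of Maturity}

Theorem \ref{thm:maturity} compares a model with independent trials. The same comparison can be made with any urn scheme. For a set $B$ of outcomes, let $p_B(n)=\sum_{l\in B}p_l(n)$ and $n_B=\sum_{l\in B}n_l$.

\begin{theorem}[rate of maturity]
  \label{thm:rate}
  Let $\delta<1/(N-1)$ be a real number. Assume that $\gamma$ has no gaps and that
  \begin{align}
    \label{eq:rate}
    \rho_{ij}(n)\ge r_{|n|}(\delta)\qquad\text{for all distinct } i,j\in A(n)
  \end{align}
  at every history of length $N-2$.
  \begin{enumerate}[label=(\alph*)]
    \item Inequality \eqref{eq:rate} holds at every history of length at most $N-2$.
    \item Let $N\ge3$ and let $i,j\in A(0)$ be distinct. Then $\rho_{ij}(0)=r_0(\delta)$ iff there is a set $B$ with $j\in B$ and $i\notin B$ such that
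    \begin{align}
      \label{eq:block}
      p_B(n)=\frac{p_B(0)-\delta n_B}{1-\delta|n|}\qquad\text{for every history with } |n|<N.
    \end{align}
  \end{enumerate}
\end{theorem}

The urn schemes \eqref{eq:urn} attain equality in (a) at every history. Part (b) says that equality for a single pair at the first step forces some event to follow an urn scheme through all $N$ trials.

Multiplying the inequalities \eqref{eq:rate} along a streak gives
\[ p_j(n)\ge\frac{p_j(0)}{1-\delta|n|}\qquad\text{for every history with } n_j=0 \text{ and } |n|<N. \]
If all the ratios $T_{ij}T_{++}/(T_{i+}T_{j+})$ in \eqref{eq:second} are at least $1+\eta$, with $\eta>0$, one may take $\delta=1/(N-1+1/\eta)$. Every outcome then matures at least as fast as in an urn of size $N-1+1/\eta$.

The rates satisfy $r_s=2-1/r_{s+1}$, which is the recursion that \citet[Theorem 1.4]{Oppenheim} found for spectral gaps. For $k=2$, the ratio $\rho_{12}(n)$ is itself the spectral gap of the matrix $(p_j(n+e_i))$, so (a) is essentially his bound. For $k\ge3$, both the hypothesis and the conclusion of (a) are stronger than their spectral counterparts.

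\subsection{Belief in Reverse Maturity}

In this subsection the prior has full support. An observation may raise or lower the probabilities of the other outcomes, and it may raise or lower its own. This gives four properties that a history $n$ may have:
\begin{center}
\begin{tabular}{llll}
  (M) & $\rho_{ij}(n)>1$ for all $i\ne j$; & (M$'$) & $\rho_{ii}(n)<1$ for all $i$;\\[1mm]
  (R) & $\rho_{ij}(n)<1$ for all $i\ne j$; & (R$'$) & $\rho_{ii}(n)>1$ for all $i$.
\end{tabular}
\end{center}
Since $\sum_jp_j(n)\rho_{ij}(n)=1$, (M) implies (M$'$) and (R) implies (R$'$). For $k=2$ both implications are equivalences.

\begin{theorem}[reverse maturity]
  \label{thm:reverse}
  Consider priors with full support.
  \begin{enumerate}[label=(\alph*)]
    \item If \textup{(M)} holds at every history of length $N-2$, then it holds at every shorter history. The same is true of \textup{(R$'$)}.
    \item Let $k\ge3$ and $N\ge3$. There is a prior under which \textup{(R)} holds at every history with $1\le|n|\le N-2$ and fails at $n=0$. The same is true of \textup{(M$'$)}.
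  \end{enumerate}
\end{theorem}

For $k=2$, part (a) contains both halves of Theorem 2 of BSWP. For $k\ge3$, each half has two natural extensions, and exactly one of the two is true.

\section{Discussion}
\label{discussion}

Theorems \ref{thm:gambler} and \ref{thm:maturity} reduce two beliefs about an entire sequence of predictions to explicit conditions on the prior. With many outcomes, the two beliefs call for different priors:

\begin{itemize}
  \item To rank outcomes inversely to their counts, a CMP-Multinomial prior with equal weights and $\nu>1$ suffices.
  \item To make every absence raise the probability of the absent outcome, that family is inadequate for large $N$. Fisher's prior is adequate when no weight exceeds the sum of two others. When that prior has full support, so is every prior close enough to it, since \eqref{eq:second} is strict.
\end{itemize}

The necessity in Theorem \ref{thm:maturity} refers to the persistent belief. No converse is claimed for Definition \ref{def:maturity}, which constrains only one streak.

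In the binary case, the results for reverse maturity are obtained by reversing inequalities. Theorem \ref{thm:reverse} shows that this is special to two outcomes. With three or more, a person whose prior has no gaps and who believes in maturity at the last step is committed to it at all earlier steps, at the rate given by Theorem \ref{thm:rate}. A person who holds the reverse belief (R) at every step after the first is not committed to it at the first.

\section*{Proofs}

\begin{lemma}
  \label{lem:ties}
  Suppose that $p_i(n)=p_j(n)$ for every history with $|n|<N$ and all $i,j$ with $n_i=n_j$. Then the prior is invariant under permutations of the outcomes.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ties}]
Fix $i\ne j$, let $\tau$ swap coordinates $i$ and $j$, and put $d(n)=t(n)-t(\tau n)$. Then $d(\tau n)=-d(n)$, and $d(n)=\sum_ld(n+e_l)$ for $|n|<N$. We show that $d(n)=0$ by induction on $s=n_i-n_j\ge0$.

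The case $s=0$ is trivial. For $s\ge1$, write $n=m+e_i$. If $s=1$, then $m_i=m_j$ and $d(n)=t(m+e_i)-t(m+e_j)$. This vanishes by hypothesis when $t(m)>0$, and trivially when $t(m)=0$. If $s\ge2$, then
\[ d(n)=d(m)-\sum_{l\ne i}d(m+e_l). \]
In every vector on the right, coordinate $i$ exceeds coordinate $j$ by $s-1$ or $s-2$, so $d(n)=0$. Hence $t$ is invariant under all transpositions, and so is the prior.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gambler}]
Fix $i\ne j$ and let $D(n)=t(n+e_i)-t(n+e_j)$ for $|n|<N$. At a history, $D(n)$ has the sign of $p_i(n)-p_j(n)$. Elsewhere $D(n)=0$. By \eqref{eq:t}, the inequality in Definition \ref{def:tighter} says that $D(n)>0$. Necessity, for either belief, follows from this and Lemma \ref{lem:ties}.

Conversely, let $\gamma$ be tighter than the Multinomial. By symmetry, $D(n)=0$ when $n_i=n_j$. We prove by downward induction on $|n|$ that $D(n)>0$ at every history with $n_i<n_j$. The case $|n|=N-1$ is the hypothesis. For $|n|\le N-2$,
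\[ D(n)=\sum_{l\in A(n)}D(n+e_l). \]
In each $n+e_l$, coordinate $i$ is at most coordinate $j$, and it is strictly smaller when $l\ne i$. Hence every term is nonnegative, and every term with $l\ne i$ is positive. If $D(n)$ were $0$, we would have $A(n)=\{i\}$ and therefore $D(n)=t(n)\ne0$, a contradiction. When $\gamma$ is looser, the terms are nonpositive, those with $l\neq i$ are negative, and $D(n)=0$ is excluded in the same way.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cmp1}]
The prior is symmetric. For $|n|=N-1$,
\[ \frac{t(n+e_i)}{t(n+e_j)}=\left(\frac{n_j+1}{n_i+1}\right)^{\nu-1}. \]
Now apply Theorem \ref{thm:gambler}.
\end{proof}

The next lemma is the main step. Its proof starts from two identities that underlie the method of \citet{Garland} and \citet{Oppenheim}, and it uses connectivity to locate the eigenvalues as Oppenheim does. \citet{ALO} invert the resulting quadratic relation by a matrix square root, in the positive semidefinite order. Here a rank-one correction turns the relation into the square root of an $M$-matrix. The signs of the entries are then read from the binomial series, as in the classical theory of such roots \citep{Ando,AS}.

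\begin{lemma}
  \label{lem:step}
  Let $\gamma$ have no gaps, let $n$ be a history with $|n|\le N-3$, and let $r'>1/2$. Suppose that $\rho_{ij}(n+e_l)\ge r'$ for all $l\in A(n)$ and all distinct $i,j\in A(n+e_l)$. Let $\Gamma$ be the graph on $A(n)$ that joins $i$ and $j$ when one of these inequalities for the pair $i,j$ is strict. Then, for distinct $i,j\in A(n)$,
  \[ \rho_{ij}(n)\ge 2-\frac1{r'}, \]
  with strict inequality iff $i$ and $j$ lie in the same connected component of $\Gamma$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put $r=2-1/r'>0$, $A=A(n)$ and $p_i=p_i(n)$. Define matrices indexed by $A$ by
\[ K_{ij}=p_j(n+e_i)=p_j\,\rho_{ij}(n),\qquad \Pi_{ij}=p_j. \]
The matrix $K$ is stochastic and $p_iK_{ij}=p_jK_{ji}$. So $K$ is self-adjoint for the inner product $\sum_ip_if_ig_i$. For this inner product, $\Pi$ is the orthogonal projection onto the constant vectors, and $K\Pi=\Pi K=\Pi$.

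Since $\gamma$ has no gaps, the histories are exactly the vectors $m\le b$ with $|m|\le N$. Hence $n+e_i+e_j$ is a history for distinct $i,j\in A$, that is, $K_{ij}>0$. Thus $K$ is irreducible, and its eigenvalues on the orthogonal complement of the constants are less than $1$.

\textit{Step 1: a quadratic relation.} Fix distinct $i,j\in A$, and let $L$ be the set of $l\in A$ with $i,j\in A(n+e_l)$. For $l\notin L$ we have $t(n+e_l+e_i+e_j)=0$, and for $l\in A\setminus L$ we have $K_{li}K_{lj}=0$. Hence \eqref{eq:t} and \eqref{eq:rho} give
\begin{align*}
  p_iK_{ij}&=\sum_{l\in L}\frac{t(n+e_l+e_i+e_j)}{t(n)}=\sum_{l\in L}p_lK_{li}K_{lj}\,\rho_{ij}(n+e_l),\\
  p_i(K^2)_{ij}&=\sum_{l\in L}p_lK_{li}K_{lj}.
\end{align*}
Let $Q=K/r'-K^2=(2-r)K-K^2$. Then
\[ p_iQ_{ij}=\frac1{r'}\sum_{l\in L}p_lK_{li}K_{lj}\bigl(\rho_{ij}(n+e_l)-r'\bigr). \]
So the off-diagonal entries of $Q$ are nonnegative, and they are positive exactly on the edges of $\Gamma$.

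\textit{Step 2: completing the square.} Let $\kappa=1-r/2$ and
\[ S=\kappa I-K+r\Pi. \]
This matrix is self-adjoint, it acts as multiplication by $r/2$ on the constants, and
\begin{align}
  \label{eq:S}
  -S_{ij}=p_j\bigl(\rho_{ij}(n)-r\bigr)\qquad(i\ne j).
\end{align}
Since $2r(\kappa-1)+r^2=0$,
\[ S^2=(\kappa I-K)^2+\bigl(2r(\kappa-1)+r^2\bigr)\Pi=\kappa^2I-Q. \]
By Step 1, we can choose $\sigma>0$ so large that $G=I-S^2/\sigma$ has nonnegative entries. Its off-diagonal entries are positive exactly on the edges of $\Gamma$. Each row of $G$ sums to $1-r^2/(4\sigma)$, so every eigenvalue of $G$ has modulus at most $1-r^2/(4\sigma)<1$. In particular, every eigenvalue $\mu$ of $S$ satisfies $|\mu|\ge r/2$.

\textit{Step 3: choosing the root.} On the orthogonal complement of the constants, $S=\kappa I-K$, and its eigenvalues there exceed $\kappa-1=-r/2$. By Step 2 they are at least $r/2$. Hence all eigenvalues of $S$ are positive.

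For $|x|<1$ we have $\sqrt{1-x}=1-\sum_{s\ge1}c_sx^s$, with every $c_s>0$. Applying this to $x=1-\mu^2/\sigma$ on each vector of an eigenbasis of $S$ gives
\[ S=\sqrt{\sigma}\Bigl(I-\sum_{s\ge1}c_sG^s\Bigr). \]
By \eqref{eq:S}, for $i\ne j$,
\[ p_j\bigl(\rho_{ij}(n)-r\bigr)=\sqrt\sigma\sum_{s\ge1}c_s(G^s)_{ij}. \]
The right side is nonnegative, and it is positive iff some path in $\Gamma$ joins $i$ to $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:maturity}]
For $|n|=N-2$, we have $T_{ij}=t(n+e_i+e_j)$, $T_{i+}=t(n+e_i)$ and $T_{++}=t(n)$. So \eqref{eq:second} says that $\rho_{ij}(n)>1$ for distinct $i,j\in A(n)$.

Assume the persistent belief in maturity. Then \eqref{eq:second} holds, and it remains to show that there are no gaps. Let $b_i$ be the largest $s\le N$ with $t(se_i)>0$. Since $t$ is nonincreasing, every history satisfies $n\le b$. Conversely, we show by induction on $|n|$ that every $n\le b$ with $|n|\le N$ is a history. This is clear if $n$ has at most one nonzero coordinate. Otherwise $n=m+e_i+e_j$ with $i\ne j$. By induction, $m+e_i$ and $m+e_j$ are histories. Then $\rho_{ij}(m)>1$ gives $t(n)>0$.

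Now assume that $\gamma$ is 2nd-order tighter than the Multinomial. We use downward induction on the length of the history, starting from $N-2$. Let $|n|\le N-3$, and suppose that the required inequalities hold at length $|n|+1$. Then Lemma \ref{lem:step} applies with $r'=1$. For distinct $i,j\in A(n)$, the vector $n+e_i+e_j$ is a history of length less than $N$, so $t(n+e_i+e_j+e_l)>0$ for some $l$. For this $l$ we have $l\in A(n)$, $i,j\in A(n+e_l)$ and $\rho_{ij}(n+e_l)>1$. Thus $\Gamma$ is complete, and the lemma gives $\rho_{ij}(n)>1$.
\end{proof}

\begin{proof}[Proof of Propositions \ref{prop:fisher} and \ref{prop:cmp2}]
Fix a history $n$ of length $N-2$. For both families, \eqref{eq:t} shows that, up to a positive factor,
\[ T_{ij}=a_ia_j\quad(i\ne j),\qquad T_{ii}=a_i(a_i-d_i). \]
For Fisher's prior, $a_l=\theta_l\beta_l$ and $d_l=\theta_l$, where $\beta_l=b_l-n_l$. For the CMP-Multinomial, $a_l=\theta_l(n_l+1)^{1-\nu}$ and $d_l=a_l-\theta_l(n_l+2)^{1-\nu}$. With $a_+=\sum_la_l$, we get $T_{i+}=a_i(a_+-d_i)$ and $T_{++}=a_+^2-\sum_la_ld_l$. Hence, for $i\ne j$,
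\[ T_{ij}T_{++}-T_{i+}T_{j+}=a_ia_j\Phi_{ij},\qquad\text{where}\quad \Phi_{ij}=\sum_la_l(d_i+d_j-d_l)-d_id_j. \]

Fisher's prior has no gaps, and $i\in A(n)$ iff $\beta_i\ge1$. In this case
\[ \Phi_{ij}=\theta_i\theta_j(\beta_i+\beta_j-1)+\sum_{l\ne i,j}\beta_l\theta_l(\theta_i+\theta_j-\theta_l). \]
Under the triangle inequalities this is positive for distinct $i,j\in A(n)$, and Theorem \ref{thm:maturity} applies. If $\theta_l>\theta_i+\theta_j$ for some distinct $i,j,l$, take $b=e_i+e_j+se_l$ and $n=(N-2)e_l$. Then $\Phi_{ij}<0$ for large $s$. This proves Proposition \ref{prop:fisher}.

For the CMP-Multinomial with $\nu>1$, every $d_l$ is positive. So $T$ is a matrix of rank one minus a positive diagonal matrix, and it has at most one positive eigenvalue. Take $n_1=\lfloor N/2\rfloor-1$, $n_2=\lceil N/2\rceil-1$ and $n_l=0$ for $l\ge3$. As $N\to\infty$, the numbers $a_1,a_2,d_1,d_2$ tend to $0$, and
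\[ \Phi_{12}\longrightarrow-(1-2^{1-\nu})\sum_{l\ge3}\theta_l^2<0. \]
This proves Proposition \ref{prop:cmp2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tilt}]
Fix one table $T$. Its entries are positive, and tilting multiplies $T_{uv}$ by a constant times $\theta_u\theta_v$. Suppose that every tilt satisfies \eqref{eq:second}. Then, for all positive $\theta$,
\[ T_{12}\sum_{u,v}\theta_u\theta_vT_{uv}>\Bigl(\sum_u\theta_uT_{1u}\Bigr)\Bigl(\sum_u\theta_uT_{2u}\Bigr). \]
Letting $\theta_3\to\infty$ gives $T_{12}T_{33}\ge T_{13}T_{23}$. Exchanging the roles of $2$ and $3$ gives $T_{13}T_{22}\ge T_{12}T_{23}$. Therefore $T_{22}T_{33}\ge T_{23}^2$.

On the other hand, the untilted prior satisfies \eqref{eq:second}. The matrix with entries $T_{uv}T_{++}-T_{u+}T_{v+}$ has zero row sums and positive off-diagonal entries, so its diagonal is negative. Hence
\[ T_{22}T_{33}T_{++}^2<T_{2+}^2T_{3+}^2<T_{23}^2T_{++}^2, \]
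a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Write $r_s=r_s(\delta)$. Since $\delta<1/(N-1)$, we have $r_s>0$ for $0\le s\le N-2$. For $s\le N-3$, \eqref{eq:r} gives $r_s=2-1/r_{s+1}$, and so $r_{s+1}>1/2$. Part (a) follows from Lemma \ref{lem:step} by downward induction. By (a), the lemma applies with $r'=r_{|n|+1}$ at every history with $|n|\le N-3$. Let $\Gamma_n$ be the corresponding graph.

For (b), suppose that $\rho_{ij}(0)=r_0$, and let $B$ be the component of $j$ in $\Gamma_0$. By Lemma \ref{lem:step}, $i\notin B$. Call a history $n$ with $|n|\le N-2$ \textit{split} if $\rho_{uv}(n)=r_{|n|}$ for all $u\in A(n)\setminus B$ and $v\in A(n)\cap B$. By the lemma, the history $0$ is split. If $n$ is split and $|n|\le N-3$, the lemma shows that $\Gamma_n$ has no edge between $B$ and its complement. This means that $n+e_l$ is split for every $l\in A(n)$. Hence all histories of length at most $N-2$ are split.

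Let $f(n)=(1-\delta|n|)\,p_B(n)$ and $g(n)=(1-\delta|n|)(1-p_B(n))$, and let $n$ be a history with $|n|\le N-2$. If $u\in A(n)\setminus B$, then $p_B(n+e_u)=r_{|n|}\,p_B(n)$, so $f(n+e_u)=f(n)$. If $v\in A(n)\cap B$, the same argument gives $g(n+e_v)=g(n)$, so $f(n+e_v)=f(n)-\delta$. Thus $f(n)=p_B(0)-\delta n_B$ at every history with $|n|<N$, which is \eqref{eq:block}.

Conversely, \eqref{eq:block} at $n=e_i$ gives $p_B(e_i)=r_0\,p_B(0)$. By (a), $p_v(e_i)\ge r_0\,p_v(0)$ for every $v\in B$. Each of these inequalities is therefore an equality, including the one for $v=j$.
\end{proof}

Call a function $f$ on $\{n:|n|\le d\}$ \textit{harmonic} if $f(n)=k^{-1}\sum_lf(n+e_l)$ whenever $|n|<d$. Write $\Delta_if(n)=f(n+e_i)-f(n)$.

\begin{lemma}
  \label{lem:harmonic}
  Let $u,v$ be outcomes, possibly equal, and let $\psi$ be harmonic on $\{|n|\le N-2\}$. There is a harmonic function $F$ on $\{|n|\le N\}$ with $F(0)=0$ and $\Delta_u\Delta_vF=\psi$.
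\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:harmonic}]
Let $V_d$ be the space of polynomial functions of degree at most $d$ on the hyperplane $z_1+\cdots+z_k=k$. Each such function is the restriction of a unique homogeneous polynomial of degree $d$, so the monomials $z^n=\prod_lz_l^{n_l}$ with $|n|=d$ form a basis of $V_d$. On the hyperplane, $z^n=k^{-1}\sum_lz^{n+e_l}$. Hence the harmonic functions on $\{|n|\le d\}$ are exactly the maps $n\mapsto\Lambda(z^n)$, where $\Lambda$ is a linear functional on $V_d$.

Let $\Lambda_0$ be the functional on $V_{N-2}$ that represents $\psi$, and let $g=(z_u-1)(z_v-1)$. Since $g$ is not identically zero on the hyperplane, multiplication by $g$ maps $V_{N-2}$ injectively into $V_N$. The image does not contain the constant $1$, because $g$ vanishes at $(1,\ldots,1)$. So there is a functional $\Lambda$ on $V_N$ with $\Lambda(1)=0$ and $\Lambda(gf)=\Lambda_0(f)$ for all $f\in V_{N-2}$. Take $F(n)=\Lambda(z^n)$. Then $\Delta_u\Delta_vF(n)=\Lambda(gz^n)=\psi(n)$.
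\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reverse}]
(a) The statement about (M) is contained in Theorem \ref{thm:maturity}. If (R$'$) holds at every $n+e_l$, then \eqref{eq:t} and the Cauchy--Schwarz inequality give
\[ t(n+e_i)=\sum_lt(n+e_l+e_i)<\sum_l\sqrt{t(n+e_l)\,t(n+e_l+2e_i)}\le\sqrt{t(n)\,t(n+2e_i)}. \]
So (R$'$) holds at $n$, and downward induction completes the proof.

(b) Let $h$ be a symmetric $k\times k$ matrix with zero row sums, and let $u,v$ be outcomes with $h_{uv}=0$ and $q=(h^2)_{uv}/k>0$. They are chosen below. Put
\[ y_i(n)=\sum_lh_{il}n_l,\qquad H(n)=\frac12\sum_in_i\bigl(y_i(n)-h_{ii}\bigr). \]
Then $H(0)=0$, $\Delta_iH=y_i$ and $\Delta_i\Delta_jH=h_{ij}$. Since $\sum_iy_i=0$, the function $H$ is harmonic. Also,
\[ \frac1k\sum_l(y_u+h_{ul})(y_v+h_{vl})=y_uy_v+q, \]
so $\psi(n)=y_u(n)y_v(n)+q\,(1/2-|n|)$ is harmonic. Take $F$ from Lemma \ref{lem:harmonic} and define
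\[ w=1+\varepsilon H+\varepsilon^2F,\qquad t(n)=k^{-|n|}\,w(n). \]
For small $\varepsilon>0$, the function $t$ is positive, has $t(0)=1$ and satisfies the recursion in \eqref{eq:t}. It thus defines a model whose prior has full support.

By \eqref{eq:rho}, $\rho_{ij}(n)-1$ has the sign of
\[ W_{ij}(n)=w(n)\,\Delta_i\Delta_jw(n)-\Delta_iw(n)\,\Delta_jw(n)=\varepsilon h_{ij}+O(\varepsilon^2). \]
For the pair $u,v$, since $h_{uv}=0$,
\[ W_{uv}(n)=\varepsilon^2\bigl(\psi(n)-y_u(n)y_v(n)\bigr)+O(\varepsilon^3)=\varepsilon^2q\,(1/2-|n|)+O(\varepsilon^3). \]
There are finitely many histories. Hence, for small $\varepsilon$, $\rho_{ij}(n)-1$ has the sign of $h_{ij}$ at every history whenever $h_{ij}\ne0$, while $\rho_{uv}(0)>1$ and $\rho_{uv}(n)<1$ for $1\le|n|\le N-2$.

For (R), take $(u,v)=(1,2)$. Let $h_{12}=h_{21}=0$, let all other off-diagonal entries equal $-1$, and choose the diagonal so that the row sums vanish. Then $(h^2)_{12}=k-2>0$.

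For (M$'$), take $u=v=1$. Let the first row and column of $h$ be $(0,1,-1,0,\ldots,0)$, let $h_{ij}=2$ for distinct $i,j\ge2$, and choose the remaining diagonal entries so that the row sums vanish. Then $h_{ii}\le1-2(k-2)<0$ for $i\ge2$, and $(h^2)_{11}=2>0$.

In each case the property holds at every history with $1\le|n|\le N-2$ and fails at $n=0$.
\end{proof}

\end{document}
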